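# On the Effect of Non-diminishing Relaxation in Emission Tomography: A One-pass Variant of RAMLA with Nearly Minimax Projection Error for Smooth Detector Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxation parameters in block-iterative algorithms are normally made to vanish. We study a variant of RAMLA in which they are random and do not diminish, each step is integrated exactly, and the iterates are averaged. Each of the $T$ detected events is visited once. We assume independent events and a correct system matrix whose columns lie within constant factors of a reference sinogram. We then bound the squared error of the reconstructed projections by an effective dimension of the scanner. The numbers $n$ of pixels and $m$ of bins enter only through logarithms, and the true image is arbitrary.

For a planar scanner with an analytic detector response, the error is $O(\log^3(mnT)/T)$ from the uniform initial image. Suppose instead that the Fourier coefficients of the response are of order $|l|^{-\beta}$, with $\beta>3/2$. Then a random initial image and a suitable relaxation scale give the rate $T^{-(2\beta+1)/(2\beta+3)}$, up to logarithms, on all grids of polynomial size. No estimator has a better exponent on these grids.

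## 1. Introduction

### 1.1. Relaxation and image quality

The EM algorithm [24] needs many passes over the data of an emission scan. OS-EM [11] and RAMLA [3] save time by updating the image after each subset of the data. Helou Neto and De Pierro [10] proved convergence of RAMLA for strictly concave likelihoods, under conditions that include $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. Their experiments indicate that relaxation also improves the image obtained long before convergence. They point out that the image size was held fixed in these experiments.

This raises two questions. Can relaxation be chosen so that very few passes give a reconstruction as accurate as the data allow? If so, does the conclusion survive refinement of the grid? We give positive answers for a variant of RAMLA, with a single pass and with accuracy measured on the projections.

### 1.2. One-pass algorithms

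With one event per subset, RAMLA becomes a list-mode algorithm [16]. The same recursion is known as predictive recursion [18] and as Soft-Bayes [20]. Published guarantees for the expected log-likelihood of such sequential methods are mainly of two kinds.

The first kind is slow in $T$. The rates in [14] for predictive recursion are no faster than $T^{-1/3}$. Multiplicative updates give $\sqrt{\log n/T}$ for bounded likelihood ratios [9], and $\sqrt{n/T}$ up to logarithms without that restriction [20], [22].

The second kind is fast in $T$ but deteriorates on fine grids. Portfolio algorithms give $n\log T/T$ [12], [19], and the $1/T$ bound in [1] depends on the smallest eigenvalue of the Hessian.

Bounds in terms of an effective dimension are known for averaged stochastic gradients in least squares [6], and for second-order methods on Hilbert balls [4]. For non-quadratic objectives, however, a constant stepsize generally leaves a bias that averaging does not remove [7].

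The maximum likelihood estimator itself has a nearly parametric rate for Gaussian mixtures [8], but the general guarantee for EM after $k$ passes is of order $\log n/k$ [26]. Minimax rates for smooth images in PET go back to [13].

### 1.3. Results

We assume that the events are independent draws from the model, and that the system matrix satisfies the ratio bound (1) below. Theorem 1 and Corollary 1 concern a log-normal initial image and mean relaxation $1/(\theta+1)$. Under a lower bound on $\theta$, they give the squared projection error

$$O\big((\theta+d)/T\big)$$

up to a logarithm, where $d$ is an effective dimension. Theorem 2 allows the uniform initial image when the system matrix is very close to one of low rank. Theorem 3 derives the rates in the abstract, together with the matching lower bound.

The true image may contain point sources and empty regions, and the likelihood need not be strictly concave. To our knowledge, these are the first bounds of this kind for a one-pass first-order method with Poisson data.

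The proof compares the algorithm with a process that runs backward in time and generates each event from the current iterate. Comparing forward and backward path probabilities is the idea behind Crooks' identity [5]. Constant stepsizes with averaging are taken from [6], and exponentially distributed stepsizes were used for another purpose in [25]. We also use Hellinger tests in the manner of Birgé [2] and Maurey's sampling argument [21].

### 1.4. Organization of the paper

Section 2 sets up the problem and section 3 defines the algorithms. Section 4 describes the imaging task and the scanner, and shows what is lost by letting the relaxation diminish. Section 5 contains the main results and their proofs. Section 6 discusses their limits.

## 2. The optimization problem

Let $A=(a_{ij})\in\mathbb R_+^{m\times n}$ be the system matrix. After rescaling the pixels by their sensitivities, its columns sum to one. We normalize images to lie in

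$$\Delta=\Big\{x\in\mathbb R_+^n:\ \sum_jx_j=1\Big\}.$$

Condition a Poisson scan on its total count $T$. The bins $i_1,\dots,i_T$ of the events are then independent with law $Ax^\dagger$, where $x^\dagger\in\Delta$ is the true image. Binned data take this form after a random shuffle of the counts. Maximum likelihood reconstruction maximizes $\sum_t\log(Ax)_{i_t}$ over $\Delta$.

Fix a reference sinogram $\mu$, with $\mu_i>0$ and $\sum_i\mu_i=1$. Let $K$ be the matrix with entries $\kappa_{ij}=a_{ij}/\mu_i$ and rows $\kappa_i$. We assume throughout that

$$B^{-1}\le\kappa_{ij}\le B. \tag{1}$$

The upper bound expresses finite detector resolution, and the lower bound a background such as scatter.

For sinograms we write $\langle f,g\rangle=\sum_i\mu_if_ig_i$ and $\|f\|^2=\langle f,f\rangle$. Products, quotients and roots of sinograms are taken componentwise. A dot and $|\cdot|$ denote the Euclidean product and norm. We put $p=Kx^\dagger$, so that bin $i$ has probability $\mu_ip_i$. Note that $\langle Kx,1\rangle=1$ for every $x\in\Delta$.

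## 3. The algorithms

### 3.1. RAMLA

With one event per subset, the RAMLA step is

$$x_j^{(t)}=x_j^{(t-1)}+\lambda_tx_j^{(t-1)}\left(\frac{\kappa_{i_tj}}{(Kx^{(t-1)})_{i_t}}-1\right). \tag{2}$$

This is an Euler step for the differential equation $\dot x_j=x_j\big(\kappa_{i_tj}/(Kx)_{i_t}-1\big)$.

### 3.2. Integrated RAMLA

We follow that differential equation exactly, for a random time. Let

$$\Psi(y)=\log\sum_je^{y_j},\qquad x_j^{(t)}=\exp\big(y_j^{(t)}-\Psi(y^{(t)})\big).$$

Fix $\theta\ge1$, and let $E_1,E_2,\dots$ be independent standard exponential variables. At step $t$, choose $w_t>0$ so that

$$y^{(t)}=y^{(t-1)}+\frac{w_t}{\theta}\kappa_{i_t},\qquad \theta\big[\Psi(y^{(t)})-\Psi(y^{(t-1)})\big]=E_t. \tag{3}$$

The left side of the second equation has derivative $(Kx^{(t)})_{i_t}\in[B^{-1},B]$ with respect to $w_t$. Hence $w_t$ is unique and $w_t\le BE_t$. The output is the average

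$$\hat x=\frac1T\sum_{t=1}^Tx^{(t)}.$$

In terms of images, (3) reads

$$x_j^{(t)}=(1-\lambda_t)\,x_j^{(t-1)}e^{w_t\kappa_{i_tj}/\theta},\qquad \lambda_t=1-e^{-E_t/\theta}.$$

This agrees with (2) to first order in $\lambda_t$. The parameters $\lambda_t$ are independent with law $\mathrm{Beta}(1,\theta)$. In particular, they are uniform on $(0,1)$ when $\theta=1$.

No equation needs to be solved. Given the current image $x$ and row $\kappa$, the variable $\tau=w_t/\theta$ satisfies $\Pr(\tau>s)=(\sum_jx_je^{s\kappa_j})^{-\theta}$. Take $Z\sim\mathrm{Gamma}(\theta,1)$ and independent standard exponentials $E_j'$. Conditioning on $Z$ shows that

$$\min_j\ \kappa_j^{-1}\log\big(1+E_j'/(Zx_j)\big)$$

has this same law. Each event therefore costs $O(n)$ operations, and $O(n)$ working memory suffices.

## 4. Comparison of relaxation rules

### 4.1. The imaging task

Our figure of merit is

$$\operatorname{Err}(x)=\|Kx-p\|^2=\sum_i\frac{\big((Ax)_i-(Ax^\dagger)_i\big)^2}{\mu_i}.$$

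The expected log-likelihood deficit per event, $\mathrm{KL}(Ax^\dagger,Ax)$, is at most $B\operatorname{Err}(x)$. By the Cauchy–Schwarz inequality, $\operatorname{Err}$ also controls every image functional of the form $x\mapsto\langle f,Kx\rangle$.

### 4.2. The scanner

Theorems 1 and 2 apply to general matrices. For explicit rates we use the following planar model.

The pixels are arbitrary points $u_1,\dots,u_n$ of the unit disk. A line is described by $(\omega,s)\in Y=S^1\times(\mathbb R/4\mathbb Z)$, and $Y$ carries the uniform probability. An emission at $u$ is recorded with density $h(s-u\cdot\omega)$, where

$$h(s)=\sum_{l\in\mathbb Z}\hat h(l)e^{\mathrm i\pi ls/2},\qquad \hat h(0)=1,\qquad B^{-1}\le h\le B.$$

Periodicity in $s$ changes nothing when $h$ is a constant background plus a blur supported in $[-1,1]$.

The bins are any partition of $Y$ into sets of measures $\mu_i>0$. The entry $\kappa_{ij}$ is the average of $h(s-u_j\cdot\omega)$ over bin $i$. We consider two classes of responses:

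$$|\hat h(l)|\le C_0e^{-|l|/C_0}, \tag{4}$$

$$|\hat h(l)|\le C_0(1+|l|)^{-\beta},\qquad\beta>3/2. \tag{5}$$

A periodized Gaussian blur satisfies (4). A triangular response with a background satisfies (5) with $\beta=2$.

For the class (5) we take $y^{(0)}$ to be a centered Gaussian vector with covariance

$$\operatorname{Cov}\big(y_j^{(0)},y_{j'}^{(0)}\big)=\sum_{\zeta\in\frac\pi2\mathbb Z^2}\sigma_\zeta^2\cos\big(\zeta\cdot(u_j-u_{j'})\big),\qquad \sigma_\zeta^2=\frac{c_*}{(1+|\zeta|)^2\log^2(e+|\zeta|)}. \tag{6}$$

Here $c_*$ is chosen so that $\sum\sigma_\zeta^2=1$. This law does not depend on the response.

### 4.3. Relaxation parameters

Suppose that the square summability condition of [10] is imposed on the parameters in (2). Then $\sum_{t\le T}\lambda_t=O(\sqrt T)$, and the next result excludes any uniform rate better than $T^{-1/2}$.

**Proposition 1** *Let $\lambda_1,\dots,\lambda_T\in(0,1]$ be deterministic, with sum $\Sigma\ge1$. There is a system with $m=n=B=2$ for which, with probability at least $1/2$, every convex combination of the iterates (2), started from the uniform image, has error at least $1/(512\Sigma)$.*

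PROOF: Take $\mu=(\frac12,\frac12)$, rows $(1+g,1-g)$ and $(1-g,1+g)$ with $g^2=1/(128\Sigma)$, and $x^\dagger=(1,0)$. For $v=x_1-x_2$ we have $\operatorname{Err}=g^2(1-v)^2$.

A step adds $\lambda_t\epsilon g(1-v^2)/(1+\epsilon gv)$ to $v$, where $\epsilon=\pm1$ with probability $(1\pm g)/2$. The conditional mean of this increment is

$$\lambda_tg^2\frac{(1-v^2)(1-v)}{1-g^2v^2}\le2\lambda_tg^2,$$

and its conditional second moment is at most $4\lambda_tg^2$. The total drift is thus at most $1/64$, and the martingale part has variance at most $1/32$. By Kolmogorov's inequality, with probability at least $1/2$ all iterates have $v<1/2$. □

On these same systems, Theorem 2 gives $O(\log T/T)$ for integrated RAMLA with $\theta=1$.

## 5. Theoretical results

Let $\delta\in(0,1)$ and $\ell=\log(emnT/\delta)$. Until Theorem 3, the constants $c$ and $C$ depend only on $B$ and may change from line to line. We use three assumptions.

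**(i)** The model of section 2 holds, including (1), and the iterates are given by (3) with $\theta\ge1$.

**(ii)** There are vectors $g_j,\xi_i\in\mathbb R^D$ with $\kappa_{ij}=g_j\cdot\xi_i$, $|g_j|\le1$ and $|\xi_i|\le R$. The initial point is $y_j^{(0)}=g_j\cdot z^{(0)}$, where $z^{(0)}$ is a standard Gaussian vector independent of everything else.

For an orthogonal projection $P$ of rank $k$ in $\mathbb R^D$, define

$$\xi_i'=(I-P)\xi_i,\qquad S=\sum_i\mu_i\xi_i'\xi_i'^{\,\top},\qquad\rho=\max_i|\xi_i'|,$$

$$\ell_R=\ell+\log(1+R),\qquad\Lambda=(\theta+k)\ell_R+\frac{T\operatorname{tr}S}{\theta^2}.$$

We write $\|S\|$ for the largest eigenvalue of $S$.

**(iii)** $T\|S\|\le c_0\theta^2$ and $\rho^2\Lambda\le c_0\theta^2$. The constant $c_0=c_0(B)\le1/(32B^3)$ is fixed in the proof of Theorem 1.

The algorithm does not use $P$. For the analysis we lift it to $\mathbb R^D$ by setting

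$$z^{(t)}=z^{(t-1)}+\frac{w_t}\theta\xi_{i_t},$$

so that $y_j^{(t)}=g_j\cdot z^{(t)}$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^D$.

**Proposition 2** *Assume (i) and (ii), and fix $t\le T$. Let $\nu$ be a probability density on $\mathbb R^D$. Let $\alpha,\eta\in(0,\infty)^m$ be measurable functions of $z^{(t)}$. Then*

$$W=\frac{\nu(z^{(t)})}{\gamma(z^{(0)})}\,e^{\theta\Psi(y^{(t)})-\theta\Psi(y^{(0)})}\prod_{s=1}^t\frac{\alpha_{i_s}\eta_{i_s}e^{-w_s\eta_{i_s}}}{p_{i_s}\langle Kx^{(s)},\alpha\rangle}$$

*has expectation one.*

PROOF: Given the past and $i_s$, the map $w_s\mapsto E_s$ is an increasing bijection of $(0,\infty)$ with derivative $(Kx^{(s)})_{i_s}$. The sum of the $E_s$ telescopes by (3). Hence, given the initial point, the variables $(i_s,w_s)_{s\le t}$ have density

$$e^{-\theta\Psi(y^{(t)})+\theta\Psi(y^{(0)})}\prod_{s=1}^t\mu_{i_s}p_{i_s}(Kx^{(s)})_{i_s}. \tag{7}$$

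Now define a backward process. Draw $z^{(t)}$ from $\nu$, which fixes $\alpha$ and $\eta$. For $s=t,\dots,1$, do the following:

1. Draw $i_s=i$ with probability $\mu_i(Kx^{(s)})_i\alpha_i/\langle Kx^{(s)},\alpha\rangle$.
2. Draw $w_s$ from the exponential law with rate $\eta_{i_s}$.
3. Set $z^{(s-1)}=z^{(s)}-w_s\xi_{i_s}/\theta$.

This process has density

$$\nu(z^{(t)})\prod_{s=1}^t\frac{\mu_{i_s}(Kx^{(s)})_{i_s}\alpha_{i_s}}{\langle Kx^{(s)},\alpha\rangle}\,\eta_{i_s}e^{-w_s\eta_{i_s}}. \tag{8}$$

For fixed $(i_s,w_s)_{s\le t}$, passing from $z^{(t)}$ to $z^{(0)}$ is a translation. So (8) is also a probability density in the variables $z^{(0)},(i_s,w_s)_{s\le t}$. Its ratio to the positive forward density, which is $\gamma(z^{(0)})$ times (7), equals $W$. □

The factors $(Kx^{(s)})_{i_s}$ cancel in this ratio. This is why the step is integrated and its length is exponentially distributed. Every remaining factor $\langle Kx^{(s)},\alpha\rangle$ is linear in the iterate, which will let us pass to the average even though single iterates stay noisy.

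**Proposition 3** *Under (i)–(iii) there is a finite set $\mathcal N\subset K\Delta$ with*

$$\log|\mathcal N|\le2\theta\log n+k\log(1+2B\sqrt T),$$

*such that every $f\in K\Delta$ satisfies $\|f-r\|^2\le8\theta/T$ for some $r\in\mathcal N$.*

PROOF: The space $\mathcal V=\{(g\cdot P\xi_i)_i:g\in\mathbb R^D\}$ has dimension at most $k$. Let $\Pi$ be the projection onto it that is orthogonal for $\langle\cdot,\cdot\rangle$. The column $K_j$ differs from an element of $\mathcal V$ by $(g_j\cdot\xi_i')_i$. Therefore

$$\|(I-\Pi)K_j\|^2\le g_j^\top Sg_j\le\theta^2/T.$$

Given $x\in\Delta$, draw $\lceil\theta\rceil$ independent indices with law $x$. The average of the corresponding vectors $(I-\Pi)K_j$ has mean $(I-\Pi)Kx$ and mean square deviation at most $\theta/T$. So one of at most $n^{\lceil\theta\rceil}$ such averages lies within $\sqrt{\theta/T}$ of $(I-\Pi)Kx$.

The vector $\Pi Kx$ lies in the ball of radius $B$ in $\mathcal V$. That ball has a $T^{-1/2}$-net with at most $(1+2B\sqrt T)^k$ points.

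Combining the two approximations covers $K\Delta$ by the stated number of balls of radius $\sqrt{2\theta/T}$. Choose one point of $K\Delta$ in each ball that meets it. □

**Proposition 4** *Let $f,r\in K\Delta$ and $\max_i|\varphi_i|\le1/(2B)$. Put $\alpha=\frac p{p-\varphi}\sqrt{p/r}$. Then*

$$\Gamma:=2+\langle\varphi,1\rangle-\langle\sqrt{pr},1\rangle-\langle f,\alpha\rangle\ \ge\ \frac{\|f-p\|^2}{16B}-3B\|f-r\|^2-4B^3\|\varphi\|^2.$$

PROOF: Write $2=\langle p+f,1\rangle$, $u=\sqrt r-\sqrt p$ and $v=f-r$. We use the identity

$$\frac p{p-\varphi}=1+\frac\varphi p+\frac{\varphi^2}{p(p-\varphi)}.$$

It shows that $\Gamma$ is the $\mu$-average of

$$u^2+\frac{uv}{\sqrt r}-\frac{u\varphi}{\sqrt p}-\frac{v\varphi}{\sqrt{pr}}-\frac{f\varphi^2}{\sqrt{pr}\,(p-\varphi)}.$$

By (1), the last four terms are bounded in absolute value by

$$\tfrac14u^2+Bv^2,\qquad\tfrac14u^2+B\varphi^2,\qquad\tfrac B2(v^2+\varphi^2),\qquad2B^3\varphi^2,$$

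respectively. The expression is therefore at least $\frac12u^2-2Bv^2-4B^3\varphi^2$. Finally,

$$u^2\ge\frac{(r-p)^2}{4B}\ge\frac{(f-p)^2}{8B}-\frac{v^2}{4B}.\qquad\square$$

We will pay a logarithm for each of the $k$ directions in the range of $P$. Doing so in the other directions would bring back the number of pixels. We handle them instead by letting the backward process depend on the position reached in those directions.

Put $\bar\xi=\sum_i\mu_i\xi_i'$ and define

$$V_t=\frac1\theta\sum_{s=1}^t\big(w_s\xi'_{i_s}-\bar\xi\big),\qquad\hat z_t=(I-P)z^{(t)}-\frac t\theta\bar\xi=(I-P)z^{(0)}+V_t,$$

$$\varphi_i^{(t)}=\frac{\hat z_t\cdot\xi_i'}\theta,\qquad f_t=\frac1t\sum_{s=1}^tKx^{(s)}.$$

Call $t$ *regular* if $\max_i|\varphi_i^{(t)}|\le1/(2B)$. For fixed $t$, both $\varphi^{(t)}$ and regularity are determined by $z^{(t)}$.

**Proposition 5** *Assume (i)–(iii). There is $C_1=C_1(B)$, not depending on $c_0$, such that the following hold together with probability at least $1-\delta$:*

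$$\max_{s\le T}w_s\le2B\ell,\qquad\max_i|z^{(0)}\cdot\xi_i'|\le3\rho\sqrt\ell, \tag{9}$$

$$|V_t|^2+t\|f_t-p\|^2\le C_1\Lambda\quad\text{for every regular }t\le T. \tag{10}$$

PROOF: Let $M=2+2BTR\ell$. For each $t\le T$ and $r\in\mathcal N$, apply Proposition 2 with these choices:

- $\nu$ is Gaussian with mean $t\bar\xi/\theta$ and covariance $M^2P+(I-P)$;
- $\eta=p-\varphi^{(t)}$ if $t$ is regular, and $\eta=p$ otherwise;
- $\alpha=(p/\eta)\sqrt{p/r}$.

Call the resulting variable $W_{t,r}$, and put $Q=6T|\mathcal N|/\delta$. By Proposition 3, $\log Q\le C\Lambda$.

Consider the two inequalities in (9) and the following four statements:

$$\max_j|y_j^{(0)}|\le3\sqrt\ell,\qquad z^{(0)\top}Sz^{(0)}\le2\operatorname{tr}S+8\|S\|\ell, \tag{11}$$

$$W_{t,r}\le Q\quad\text{for all }t,r,\qquad\prod_{s=1}^t\sqrt{r_{i_s}/p_{i_s}}\le Q\langle\sqrt{pr},1\rangle^t\quad\text{for all }t,r. \tag{12}$$

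Each of the six fails with probability at most $\delta/6$. For (9) and the first part of (11), use exponential and Gaussian tails and a union bound. For the second part of (11), when $S\ne0$, use

$$\mathbb E\exp\frac{z^{(0)\top}Sz^{(0)}}{4\|S\|}\le\exp\frac{\operatorname{tr}S}{2\|S\|}.$$

For (12), use Markov's inequality and a union bound. From now on we assume all six statements.

Fix a regular $t$, write $\varphi=\varphi^{(t)}$, and choose $r\in\mathcal N$ with $\|f_t-r\|^2\le8\theta/T$. Then

$$\begin{aligned}\log W_{t,r}={}&\Big[\log\frac{\nu(z^{(t)})}{\gamma(z^{(0)})}+\sum_sw_s\varphi_{i_s}\Big]+\Big[\theta\Psi(y^{(t)})-\theta\Psi(y^{(0)})-\sum_sw_sp_{i_s}\Big]\\&+\Big[\sum_s\log\sqrt{p_{i_s}/r_{i_s}}-\sum_s\log\langle Kx^{(s)},\alpha\rangle\Big].\end{aligned}$$

We bound each bracket from below.

*First bracket.* By (9), $|P(z^{(t)}-z^{(0)})|\le M$. Hence $|Pz^{(t)}|^2\le2|Pz^{(0)}|^2+2M^2$. Since $M\ge2$,

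$$\begin{aligned}\log\frac{\nu(z^{(t)})}{\gamma(z^{(0)})}&=-k\log M-\frac{|Pz^{(t)}|^2}{2M^2}+\frac{|Pz^{(0)}|^2}2-\frac{|\hat z_t|^2}2+\frac{|\hat z_t-V_t|^2}2\\&\ge-k\log M-1-\hat z_t\cdot V_t+\frac{|V_t|^2}2.\end{aligned}$$

By definition, $\hat z_t\cdot V_t=\sum_sw_s\varphi_{i_s}-t\langle\varphi,1\rangle$. Also $\log M\le C\ell_R$. So the first bracket is at least

$$-C\Lambda+\tfrac12|V_t|^2+t\langle\varphi,1\rangle.$$

*Second bracket.* We have $\sum_sw_sp_{i_s}=\theta\,x^\dagger\cdot(y^{(t)}-y^{(0)})$. Since $x^\dagger\in\Delta$, we also have $\Psi(y^{(t)})\ge x^\dagger\cdot y^{(t)}$. By (11), the bracket is at least

$$-\theta\big[\Psi(y^{(0)})-x^\dagger\cdot y^{(0)}\big]\ge-\theta(\log n+6\sqrt\ell)\ge-C\Lambda.$$

*Third bracket.* By (12) and $\log a\le a-1$, this bracket is at least

$$-\log Q+t\big(2-\langle\sqrt{pr},1\rangle-\langle f_t,\alpha\rangle\big).$$

Adding the three bounds and using $W_{t,r}\le Q$ gives $\frac12|V_t|^2+t\Gamma\le C\Lambda$, where $\Gamma$ is as in Proposition 4 with $f=f_t$. That proposition and the choice of $r$ yield

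$$\frac{|V_t|^2}2+\frac{t\|f_t-p\|^2}{16B}\le C\Lambda+4B^3T\|\varphi\|^2.$$

It remains to bound the last term. Since $\|\varphi\|^2=\hat z_t^\top S\hat z_t/\theta^2$, we get from (11) and $T\|S\|\le\theta^2/(32B^3)$ that

$$4B^3T\|\varphi\|^2\le\frac{8B^3T}{\theta^2}\Big(z^{(0)\top}Sz^{(0)}+\|S\||V_t|^2\Big)\le C\Lambda+\frac{|V_t|^2}4.$$

Moving $|V_t|^2/4$ to the left proves (10). □

Proposition 5 needs regularity, and in turn it supplies the bound that keeps the next step regular. This gives the main result.

**Theorem 1** *There are $c_0,C>0$, depending only on $B$, such that under (i)–(iii), for every $x^\dagger\in\Delta$, with probability at least $1-\delta$,*

$$\operatorname{Err}(\hat x)\le\frac CT\left((\theta+k)\ell_R+\frac{T\operatorname{tr}S}{\theta^2}\right).$$

PROOF: Work on the event of Proposition 5. We show by induction that $|V_t|^2\le C_1\Lambda$ and that every $t\ge1$ is regular.

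We have $V_0=0$. Suppose that $|V_{t-1}|^2\le C_1\Lambda$. By (9),

$$|V_t|\le\sqrt{C_1\Lambda}+3B\ell\rho/\theta.$$

Using (9) again, together with $\ell\le\Lambda$ and (iii),

$$|\varphi_i^{(t)}|\le\frac\rho\theta\Big(3\sqrt\ell+\sqrt{C_1\Lambda}+\frac{3B\ell\rho}\theta\Big)\le(3+\sqrt{C_1})\sqrt{c_0}+3Bc_0.$$

Fix $c_0\le1/(32B^3)$ so small that the right side is at most $1/(2B)$. Then $t$ is regular, and (10) gives $|V_t|^2\le C_1\Lambda$. This closes the induction.

At $t=T$ we have $f_T=K\hat x$, and (10) is the claim. □

**Corollary 1** *Assume (i) and (ii). Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\sum_i\mu_i\xi_i\xi_i^\top$, and define the effective dimension*

$$d=\sum_l\min\{1,\ Ts_l/\theta^2\}.$$

*There are $c,C>0$, depending only on $B$, such that if $R^2(\theta+d)\ell_R\le c\theta^2$, then*

$$\operatorname{Err}(\hat x)\le C(\theta+d)\ell_R/T$$

*with probability at least $1-\delta$.*

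PROOF: Let $P$ project onto the eigenvectors with $s_l>c_0\theta^2/T$. Then $T\|S\|\le c_0\theta^2$, $k\le d/c_0$, $T\operatorname{tr}S/\theta^2\le d$ and $\rho\le R$. Thus $\Lambda\le C(\theta+d)\ell_R$, and (iii) holds if $c$ is small enough. □

For matrices of nearly low rank, the random initial image can be dispensed with.

**Theorem 2** *There are $c,C>0$, depending only on $B$, with the following property. Assume (i), and start from the uniform image. Suppose that all rows $\kappa_i$ lie within Euclidean distance $c/(T^2\ell)$ of one $k$-dimensional subspace of $\mathbb R^n$. Then, for every $x^\dagger\in\Delta$, with probability at least $1-\delta$,*

$$\operatorname{Err}(\hat x)\le C(\theta+k)\ell/T.$$

PROOF: Since $\operatorname{Err}\le B^2$, we may suppose that $\theta+k\le T$.

Put $\sigma=1/(T\sqrt{2\log4n})$. In (ii), let $g_j$ be $\sigma$ times the $j$th coordinate vector and let $\xi_i=\kappa_i/\sigma$. Let $P$ project onto the given subspace, and replace $\delta$ by $\delta'=\delta/(2e^4)$.

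With these choices $\ell_R\le C\ell$ and $\rho\le2c/(T\sqrt\ell)$. Hence $T\operatorname{tr}S\le4c^2$ and $\Lambda\le C(\theta+k)\ell\le CT\ell$. So (iii) holds for small $c$. By Theorem 1, the run started from $y=\sigma z^{(0)}$ has error at most $C(\theta+k)\ell/T$, except with probability $\delta'$.

With probability at least $1/2$ we have $\max_j|y_j|\le1/T$. Fix such a $y$, and compare the runs from $0$ and from $y$ along the same sequence $(i_s,w_s)$. Their images differ by factors between $e^{-2/T}$ and $e^{2/T}$, and their values of $\Psi$ differ by at most $1/T$. Two facts follow:

- By (7), the density of the sequence for the start $0$ is at most $e^{2+2\theta/T}\le e^4$ times its density for the start $y$.
- The two averaged sinograms differ in norm by at most $7B/T$.

Average over these $y$ and enlarge $C$. The run from $0$ then violates the stated bound with probability at most $2e^4\delta'=\delta$. □

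We now return to the scanner. In the last theorem the constants may also depend on $C_0$ and $\beta$, but not on the pixels, the bins or the true image.

**Theorem 3** *Consider the scanner of section 4.2, with independent events as in section 2.*

*(a) Assume (4). Start integrated RAMLA from the uniform image, with $\theta=1$. Then, with probability at least $1-\delta$,*

$$\operatorname{Err}(\hat x)\le C\ell^3/T.$$

*(b) Assume (5). Start from (6), with $\theta=T^{2/(2\beta+3)}$. If $T\ge2$ and $\ell\log^2T\le c\theta$, then, with probability at least $1-\delta$,*

$$\operatorname{Err}(\hat x)\le C\,T^{-\frac{2\beta+1}{2\beta+3}}\,\ell\log^2T.$$

*(c) Assume (5) and also $|\hat h(l)|\ge C_0^{-1}(1+|l|)^{-\beta}$ for all $l$. For every large $T$ there is a discretization with $m,n\le CT^4$ on which every estimator $\tilde x$ satisfies*

$$\sup_{x^\dagger\in\Delta}\mathbb E\operatorname{Err}(\tilde x)\ge c\,T^{-\frac{2\beta+1}{2\beta+3}}.$$

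PROOF: *(a)* In the Fourier series of $h(s-u\cdot\omega)$, discard the terms with $|l|>L$. In the remaining terms, replace $e^{-\mathrm i\pi lu\cdot\omega/2}$ by its Taylor polynomial in $u$ of degree $9L-1$. On the unit disk the Taylor remainder is at most

$$(\pi L/2)^{9L}/(9L)!\le2^{-9L}.$$

Take real parts and average over a bin. Every row is then within Euclidean distance $C\sqrt n\,e^{-L/C}$ of the space of polynomials of degree less than $9L$, evaluated at the pixels. That space has dimension at most $81L^2$. For $L=\lceil C'\ell\rceil$ with $C'$ large enough, Theorem 2 applies with $k\le C\ell^2$.

*(b)* Let $\mathcal H$ be the Hilbert space of real functions $F=\sum_\zeta\hat F(\zeta)e^{\mathrm i\zeta\cdot u}$ on $(\mathbb R/4\mathbb Z)^2$ with squared norm $\sum_\zeta|\hat F(\zeta)|^2/\sigma_\zeta^2$. Let $g_j\in\mathcal H$ represent evaluation at $u_j$. Then $|g_j|=1$, and the Gram matrix of the $g_j$ is (6).

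Choose a real $\chi\in C_c^\infty((-2,2)^2)$ equal to one on the unit disk. Put

$$F_{\omega,s}(u)=\chi(u)h(s-u\cdot\omega),$$

and let $\xi_i$ be the average of $F_{\omega,s}$ over bin $i$. Then $g_j\cdot\xi_i=\kappa_{ij}$. Once the $\xi_i$ are shown to be bounded in $\mathcal H$, we obtain (ii) by restricting to the finite-dimensional span of the $g_j$ and $\xi_i$.

With $\hat\chi$ the Fourier transform of $\chi$,

$$\hat F_{\omega,s}(\zeta)=\frac1{16}\sum_l\hat h(l)e^{\mathrm i\pi ls/2}\,\hat\chi(\zeta+\pi l\omega/2).$$

Since $\hat\chi$ decays faster than any power,

$$\sum_l|\hat\chi(\zeta+\pi l\omega/2)|\le C(1+|\zeta\cdot\omega^\perp|)^{-2}. \tag{13}$$

The Cauchy–Schwarz inequality and (13) give

$$|F_{\omega,s}|^2\le C\sum_l|\hat h(l)|^2\sum_\zeta\sigma_\zeta^{-2}|\hat\chi(\zeta+\pi l\omega/2)|\le C\sum_l|\hat h(l)|^2(1+|l|)^2\log^2(e+|l|).$$

The last series converges because $\beta>3/2$. Hence $R\le C$.

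Next, the mean of $|\hat F_{\omega,s}(\zeta)|^2$ over $s$ is

$$\frac1{256}\sum_l|\hat h(l)|^2|\hat\chi(\zeta+\pi l\omega/2)|^2.$$

The terms with $\pi|l|<|\zeta|$ contribute an amount that decays faster than any power of $|\zeta|$. In the other terms, $|\hat h(l)|^2\le C(1+|\zeta|)^{-2\beta}$. The right side of (13) has mean at most $C/(1+|\zeta|)$ over $\omega$. Therefore

$$\int_Y|\hat F_{\omega,s}(\zeta)|^2\le C(1+|\zeta|)^{-2\beta-1}.$$

Let $\Pi_0$ project $\mathcal H$ onto the frequencies $|\zeta|\le\sqrt\theta$. Its rank is at most $C\theta$. By the extremal property of eigenvalues and Jensen's inequality,

$$\begin{aligned}\sum_{l>\operatorname{rank}\Pi_0}s_l&\le\sum_i\mu_i|(I-\Pi_0)\xi_i|^2\\&\le C\sum_{|\zeta|>\sqrt\theta}|\zeta|^{1-2\beta}\log^2(e+|\zeta|)\le C\theta^{(3-2\beta)/2}\log^2T.\end{aligned}$$

Since $T=\theta^{(2\beta+3)/2}$, it follows that

$$d\le C\theta+CT\theta^{-(2\beta+1)/2}\log^2T\le C\theta\log^2T.$$

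The hypothesis on $\ell$ now implies that of Corollary 1, which gives (b).

*(c)* We write $\asymp$ for two-sided bounds with constants as in the theorem. For a density $F$ on the disk, put

$$\mathcal KF(\omega,s)=\int h(s-u\cdot\omega)F(u)\,du.$$

This is the convolution in $s$ of $h$ with the Radon transform $\mathcal RF$. We use two standard facts.

First, for $F$ supported in the unit disk and any real $a$, the $H^a$ norm of $F$ is equivalent to the $L^2(S^1;H^{a+1/2}(\mathbb R))$ norm of $\mathcal RF$ [17, Theorem II.5.1]. Periodic and ordinary Sobolev norms are equivalent for functions supported in $[-1,1]$. The two-sided bound on $\hat h$ thus gives

$$\|\mathcal KF\|_{L^2(Y)}\asymp\|F\|_{H^{-\beta-1/2}}.$$

Second, let $\psi_1,\psi_2,\dots$ be compactly supported orthonormal wavelets on $\mathbb R^2$, of regularity greater than $\beta+1/2$, at a single level $J\ge0$. They have mean zero, and [15]

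$$\Big\|\sum_la_l\psi_l\Big\|_{H^{-\beta-1/2}}^2\asymp2^{-(2\beta+1)J}\sum_la_l^2,\qquad\Big\|\sum_la_l\psi_l\Big\|_\infty\le C2^J\max_l|a_l|.$$

Choose $J$ with $2^{(2\beta+3)J}\asymp T$, and take $N\asymp4^J$ such wavelets supported inside the disk. For $\epsilon\in\{0,1\}^N$ and small $c$, the function

$$F_\epsilon=\frac1\pi+c2^{-J}\sum_{l=1}^N\epsilon_l\psi_l$$

is a probability density on the disk. With $\operatorname{Ham}$ denoting Hamming distance, the two facts give

$$\|\mathcal KF_\epsilon-\mathcal KF_{\epsilon'}\|_{L^2(Y)}^2\asymp\operatorname{Ham}(\epsilon,\epsilon')/T.$$

Take pixels that are $T^{-2}$-dense in the disk and bins of diameter at most $T^{-2}$, with $m,n\le CT^4$. Move the mass of $F_\epsilon$ to the nearest pixels to obtain $x_\epsilon\in\Delta$. By (5), $h$ is Hölder continuous with exponent $1/2$. So $Kx_\epsilon$, viewed as a step function on $Y$, is uniformly within $C/T$ of $\mathcal KF_\epsilon$. For large $T$ we therefore still have

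$$\|Kx_\epsilon-Kx_{\epsilon'}\|^2\asymp\operatorname{Ham}(\epsilon,\epsilon')/T.$$

For neighboring vertices, the Kullback–Leibler divergence between the laws of the $T$ events is at most $TB\|Kx_\epsilon-Kx_{\epsilon'}\|^2\le C$. Assouad's lemma [23, Theorem 2.12] states that, under such a bound, every estimator of $\epsilon$ has worst-case expected Hamming error at least $cN$. Apply it to the vertex whose sinogram is nearest to $K\tilde x$. This gives a risk of at least $cN/T$, and $N/T\asymp T^{-(2\beta+1)/(2\beta+3)}$. □

Taking $\delta=1/T$ turns (b) into a bound in expectation. On grids of polynomial size and for large $T$, it matches (c) up to a factor $\log^3T$.

A physical background is not needed for (a) and (b). If we only know that $0\le h\le B$, replace each event, with probability $1/2$, by an artificial one drawn from $\mu$. This changes $h$ into $(h+1)/2$, preserves (4) and (5), and divides $\operatorname{Err}$ by four.

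## 6. Conclusion

For the scanners treated here, good statistical accuracy requires neither vanishing relaxation nor convergence of the iterates. One pass of integrated RAMLA with averaging gives a nearly parametric projection error for analytic responses, and the minimax exponent for responses with polynomial decay of order $\beta>3/2$. For the triangular response the bound is $T^{-5/7}$, up to logarithms. Refining the grid affects these bounds only logarithmically, whereas square summable relaxation in (2) cannot beat $T^{-1/2}$ uniformly even over two-pixel systems.

The results have several limits:

- They concern the step (3), with independent events and a correct model. We have not proved them for the step (2), or for subsets of views in cyclic order.
- They bound the error of the projections, not the pointwise accuracy used in [10].
- For responses of finite smoothness, the proof needs a random initial image and a value of $\theta$ that depends on $\beta$ and $T$. Responses with $\beta\le3/2$, including ideal strips, are not covered by Theorem 3.
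- The constants grow with $B$, and we have made no numerical tests.

## References

[1] M. Ahmadypour, T. Javidi, and F. Koushanfar. Estimating mixture distributions via stochastic mirror descent. arXiv:2605.24929, 2026.

[2] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65:181–237, 1983.

[3] J. Browne and A. R. De Pierro. A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography. *IEEE Trans. Med. Imag.*, 15:687–699, 1996.

[4] D. Calandriello, A. Lazaric, and M. Valko. Second-order kernel online convex optimization with adaptive sketching. *Proc. ICML*, 2017.

[5] G. E. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Phys. Rev. E*, 60:2721–2726, 1999.

[6] A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.*, 44:1363–1399, 2016.

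[7] A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 48:1348–1382, 2020.

[8] S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29:1233–1263, 2001.

[9] D. P. Helmbold, R. E. Schapire, Y. Singer, and M. K. Warmuth. On-line portfolio selection using multiplicative updates. *Math. Finance*, 8:325–347, 1998.

[10] E. S. Helou Neto and Á. R. De Pierro. On the effect of relaxation in the convergence and quality of statistical image reconstruction for emission tomography using block-iterative algorithms. *Proc. SIBGRAPI*, 2005.

[11] H. M. Hudson and R. S. Larkin. Accelerated image reconstruction using ordered subsets of projection data. *IEEE Trans. Med. Imag.*, 13:601–609, 1994.

[12] R. Jézéquel, D. M. Ostrovskii, and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

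[13] I. M. Johnstone and B. W. Silverman. Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.*, 18:251–280, 1990.

[14] R. Martin and S. T. Tokdar. Asymptotic properties of predictive recursion: robustness and rate of convergence. *Electron. J. Statist.*, 3:1455–1472, 2009.

[15] Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

[16] T. Nakayama and H. Kudo. Derivation and implementation of ordered-subsets algorithms for list-mode PET data. *IEEE Nucl. Sci. Symp. Conf. Rec.*, 2005.

[17] F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.

[18] M. A. Newton. On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A*, 64:306–322, 2002.

[19] Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.

[20] L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *Proc. ALT*, 2017.

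[21] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[22] C.-E. Tsai, H.-C. Cheng, and Y.-H. Li. Fast minimization of expected logarithmic loss via stochastic dual averaging. arXiv:2311.02557, 2023.

[23] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[24] Y. Vardi, L. A. Shepp, and L. Kaufman. A statistical model for positron emission tomography. *J. Amer. Statist. Assoc.*, 80:8–20, 1985.

[25] Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *Proc. ICML*, 2024.

[26] R. Zhao. Convergence rate analysis of the multiplicative gradient method for PET-type problems. arXiv:2109.05601, 2021.
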